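# The Zeroth-order Complexity of Lipschitz Convex Optimization on Every Compact Convex Set, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how many exact function values a randomized algorithm needs to minimize a Euclidean-Lipschitz convex function over an arbitrary known compact convex set in $\mathbb R^m$. For unit Lipschitz constant and accuracy $\varepsilon$, the answer is $\sup_{r\ge\varepsilon}H(r)\min\{H(r),r^2/\varepsilon^2\}$, where $H$ is the metric entropy of the set. This holds up to a constant rescaling of $\varepsilon$ and factors polylogarithmic in the dimension, the diameter, and $1/\varepsilon$. The upper bound is attained by a new method based on forward differences along orthogonal directions, in which the costs of cutting planes and of random search add instead of multiplying. Only evaluations are counted, not arithmetic. We also obtain bounds for multi-agent networks and an upper bound for weakly convex problems.**

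## I. Introduction

Zeroth-order methods replace gradients by differences of function values. Wang, Fan, and Cheng [1] brought the orthogonal random directions of [2] to distributed weakly convex optimization over a closed convex set. Their bounds grow polynomially with the dimension $m$ and do not depend on the shape of the set. This leaves a basic question open, even for convex objectives: how many function values does a given feasible set require?

For the Euclidean unit ball, the answer was recently completed. Random directions use $\mathcal O(m/\varepsilon^2)$ values [3], [4], and cutting planes use $\tilde{\mathcal O}(m^2)$ values [5], [6]. Kerger [7] proved a nearly quadratic deterministic lower bound. Zhang et al. [8] proved the randomized lower bound $\tilde\Omega(m\min\{m,\varepsilon^{-2}\})$, and [9] treats further norms and function classes.

On other sets, geometry can help. Mirror descent reduces the factor $m$ on sets such as the simplex, but keeps the rate $\varepsilon^{-2}$ [4]. With gradients available, a small feasible set can also improve the exponent of $\varepsilon$ [10], [11]. To our knowledge, the complexity with function values has not been characterized for general sets.

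This paper makes the following contributions.

1) We design an algorithm for Lipschitz convex objectives that uses $\tilde{\mathcal O}(1+k^2+w^2/\varepsilon^2)$ exact values (Theorem 1). Here $k$ is the dimension of any chosen subspace, and $w$ is the Gaussian width of a net of the feasible set, at scale of order $\varepsilon$, after that subspace is projected out. Nesting cutting planes inside random search would multiply the two costs.
2) We prove that, with a suitable subspace, this algorithm is optimal on every compact convex set and at every accuracy, up to logarithms and a constant rescaling of the accuracy (Theorem 2). The complexity is an explicit function of the metric entropy.
3) We transfer the result to $N$ agents, with a gap of a factor $N$ in the total count. We also derive a set-dependent upper bound for nonsmooth weakly convex problems (Corollaries 1 and 2).

TABLE I
RELATED WORKS ON ZEROTH-ORDER LIPSCHITZ CONVEX OPTIMIZATION

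| Works | Feasible set | Upper bound | Lower bound |
|---|---|---|---|
| [4] | unit ball | $\mathcal O(m/\varepsilon^2)$ | – |
| [5], [6] | convex body | $\tilde{\mathcal O}(m^2)$ | – |
| [7] | unit ball | – | $\tilde\Omega(m^2)$, deterministic, $\varepsilon\lesssim m^{-1/2}$ |
| [8] | unit ball | – | $\tilde\Omega(m\min\{m,\varepsilon^{-2}\})$ |
| This work | every compact convex set | $\tilde{\mathcal O}(1+\Psi)$, see (2) | $\tilde\Omega(\Psi)-1$ |

Section II collects standard tools, and Section III formulates the problem. Section IV presents the algorithm and proves its optimality. Section V gives examples, and Section VI concludes. The technical lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, its unit ball is $\mathbb B$, and $\gamma$ denotes a standard Gaussian vector. For a subspace $E$, $\Pi_E$ is the orthogonal projector onto $E^\perp$. A contraction is a linear map of norm at most one.

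The Gaussian width of $K$ is $w(K)=\mathbb E\sup_{x\in K}\langle\gamma,x\rangle$. An $r$-net of $K$ is a finite set $Y\subset K$ with $K\subset Y+r\mathbb B$. The metric entropy $H_K(r)$ is the logarithm of the least size of an $r$-net. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### B. Gaussian and log-concave tools

*Lemma 1:* The following facts hold.

1) [13, Sec. 5] Marginals of log-concave functions are log-concave. A real log-concave random variable is at least its mean with probability at least $1/e$.
2) [14, Ch. 7] We have $w(K)\ge cr\sqrt{H_K(r)}$ (Sudakov). A set of $n$ points in $r\mathbb B$ has width at most $r\sqrt{2\ln n}$. Orthogonal projections do not increase width.
3) [14, Sec. 11.3] Let $Z$ be compact and convex with $0\in Z\subset\mathbb B$. If a standard Gaussian matrix $\Gamma$ has at most $cw(Z)^2$ rows, then $\Gamma Z\supset\frac12w(Z)\mathbb B$ with probability at least $0.99$ (Dvoretzky–Milman).
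4) [15, Thm. 2.5] Let $S\subset\mathbb R^m$ be compact, convex, and symmetric, with gauge $\|\cdot\|_S$. If $x(\gamma)\in S$ and $V=\mathbb E[x(\gamma)\gamma^\top]$, then $\mathbb E\|V\gamma\|_S\le C\ln(2m)$ (Pisier).
5) Let $\Xi$ be a standard Gaussian matrix and $q_1,q_2,\dots$ be orthonormal. Suppose $q_i$ is determined by randomness independent of $\Xi$ and by $\Xi^\top q_j$, $j<i$. By rotation invariance, $\Xi^\top q_i$ is standard Gaussian conditionally on these data.

## III. Problem Formulation

We study
$$\min_{x\in\mathcal X}f(x),\tag{1}$$
where $\mathcal X\subset\mathbb R^m$ is a known nonempty compact convex set.

*Assumption 1:* The function $f$ is convex and $L$-Lipschitz on $\mathbb R^m$. An evaluation at $x$ returns $f(x)$ exactly.

Let $Q(\mathcal X,L,\varepsilon)$ be the least $n$ with the following property. Some randomized algorithm makes at most $n$ evaluations and, for every such $f$, returns $x\in\mathcal X$ with $f(x)\le\min_{\mathcal X}f+\varepsilon$ with probability at least $2/3$. Computation between evaluations is unrestricted. Define
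$$\Psi(\mathcal X,\rho)=\sup_{r\ge\rho}H_{\mathcal X}(r)\min\Big\{H_{\mathcal X}(r),\frac{r^2}{\rho^2}\Big\},\qquad \Lambda=\ln\Big[2m\Big(2+\frac{L\operatorname{diam}\mathcal X}{\varepsilon}\Big)\Big].\tag{2}$$

For the upper bound, we measure lengths in units of $\varepsilon/(6L)$ and values in units of $\varepsilon/3$. Then $f$ is $\frac12$-Lipschitz and the target error is $3$. After a translation, $\mathcal X\subset R\mathbb B$ with $R=1+\operatorname{diam}\mathcal X$.

A *cut* at a point $u$ is a vector $g$ with $\|g\|\le1$ such that, for all $x\in\mathcal X$,
$$\langle g,u-x\rangle<1\ \Longrightarrow\ f(\mathrm{Proj}_{\mathcal X}u)\le f(x)+\tfrac52.\tag{3}$$
The algorithm never sees a cut in full. It only makes *measurements* $\langle g,p\rangle$, at any time after the cut is created.

*Lemma 2:* Fix $T$ and $n$. There is a rule that draws a cut at any point, using fresh randomness, with the following property. Any procedure using at most $T$ such cuts and $n$ measurements can be simulated, up to total variation distance $1/100$, with $T+n$ evaluations in $\mathcal X+2\mathbb B$. The simulation uses forward differences along orthonormal directions.

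*Lemma 3:* Let $\|g\|\le1$, $\lambda\ge1$, and $n\ge100\lambda$. From $n$ measurements of $g$, one can generate a vector $\hat g$ whose law is within total variation distance $e^{-n}$ of $\mathcal N(g,I/\lambda)$.

*Remark 1:* We call $\hat g$ a *sketch*. Unlike the error of the usual random-direction estimator, its error is Gaussian with a covariance that does not depend on $g$. Orthogonal combinations of different sketches therefore have independent errors.

## IV. Main Results

### A. Zeroth-order Algorithm Design

Fix a $1$-net $Y$ of $\mathcal X$ and a subspace $E_0$ of dimension $k$. Put $W=w(\Pi_{E_0}Y)$ and
$$b=\lceil C_0\ln(2+R+k+W)\rceil,\quad\sigma=6b^2,\quad\lambda=W+b,\quad\delta=\frac1{200R^2},$$
$$M=\lceil1500bW\rceil+10k+1,\qquad T=k+bM.$$
The absolute constant $C_0$ is taken large. In particular, $b\ge100$ and $\ln(2\pi T/\delta)\le b/100$.

The algorithm maintains:

- a subspace $E$ with an orthonormal basis, and a vector $\theta\in\mathbb R^m$;
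- affine functions $\ell_1,\dots,\ell_t$, called *rows*, with gradients $g_s$, sketches $\hat g_s$, and weights $y_s$;
- a list of orthonormal vectors $q_i\in\mathbb R^t$.

A new row is sketched once and receives weight zero, and each $q_i$ is then padded with a zero. Let $G$ and $\hat G$ have rows $g_s^\top$ and $\hat g_s^\top$, and let $\ell(x)=(\ell_s(x))_{s\le t}$. The matrix $A\in\mathbb R^{t\times p}$ has as columns the vectors $Gv$, for $v$ in the basis of $E$, and the vectors $q_i$. Define
$$\Phi_E(\theta)=\mathbb E\max_{x\in Y}\langle\theta+\sigma\Pi_E\gamma,x\rangle,\qquad\psi(a)=\tfrac12\max\{a,0\}^2+\tfrac\delta2a^2,$$
$$\varphi(a)=\langle y,a\rangle-\sum_{s\le t}\psi(a_s),\qquad J(a)=\ln\int_{\mathbb R^p}e^{\varphi(a+A\beta)}d\beta,\qquad D=\sup_aJ(a).$$
When $p=0$, we read $J=\varphi$.

To *admit* a unit vector $v\perp E$ means to append the row $\langle v,x\rangle-R$ and then add $v$ to the basis of $E$. Start with $\theta=0$, $E=\{0\}$, and no rows, and admit an orthonormal basis of $E_0$. Then perform $M$ iterations of the following form.

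1) *Deflation.* If a unit vector $v\perp E$ satisfies $\Phi_{E\oplus v}(\theta)<\Phi_E(\theta)-b$, admit it and end the iteration.
2) *Cutting.* Let $z\in E^\perp$ be the gradient of $\Phi_E$ at $\theta$ along $E^\perp$. Repeat the following $b$ times. Compute the mean $\bar\beta$ of the density proportional to $e^{\varphi(\ell(z)+A\beta)}$, and set $u=z+\sum_v\bar\beta_vv$, summing over the basis of $E$. Evaluate $f(\mathrm{Proj}_{\mathcal X}u)$, take a cut $g$ at $u$, and append the row
$$x\mapsto\langle g,x\rangle-\min\{\langle g,u\rangle-1,R\}.\tag{4}$$
3) *Direction.* Let $d_0=-\nabla J(\ell(z))$. If $d_0=0$, end the iteration. Otherwise put $q=d_0/\|d_0\|$ and $d=\min\{\|d_0\|,\sqrt b\}\,q$.
4) *Update.* Draw fresh $\gamma_1,\dots,\gamma_b$. If $\frac1b\sum_i\langle G^\top q,\gamma_i\rangle^2\le4b$, set
$$y\leftarrow y+d,\qquad\theta\leftarrow\theta-\Pi_E\hat G^\top d.\tag{5}$$
Otherwise call the iteration *rejected*. In both cases, add $q$ to the list.

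The output is the best point evaluated in Step 2, or any feasible point if there is none.

*Remark 2:* The function $\Phi_E$ is the perturbed-leader potential [12], and $z$ is a Steiner-type point as in [10]. Step 2 is a soft center-of-gravity method [23]. The difficulty in combining them is that (5) changes the weights of all old rows, and sketching those rows again would be too expensive. We force successive dual steps $d$ to be orthogonal, so that the old sketches yield fresh noise each time. Recursive residuals in regression [18] have the same independence property.

Every new column of $A$ has distance at least one from the span of the previous columns. For $Gv$, this follows by looking at the row added on admission. For $q$, it follows from item 1 below. Thus $A$ always has independent columns.

*Lemma 4:* The following statements hold.

1) $J$ is concave, $\nabla J(a)\perp\operatorname{range}A$, and $D\ge J(a)+\frac14\|\nabla J(a)\|^2$.
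2) Appending a row does not increase $D$. Appending a column as above increases $D$ by at most $\frac12\ln(2\pi/\delta)$.
3) If $a\in[-2R,0]^t$, then $D\ge\langle y,a\rangle-\frac t{100}-\frac p2\ln T$.

*Lemma 5:* If Step 1 finds no vector, then every $x\perp E$ with $\|x\|\le3b$ satisfies
$$\Phi_E(\theta+x)\le\Phi_E(\theta)+\langle z,x\rangle+1.$$

### B. Convergence Analysis

We state the guarantee in the original units.

*Theorem 1:* Let Assumption 1 hold. Let $Y$ be an $\varepsilon/(6L)$-net of $\mathcal X$, let $\dim E_0=k$, and put $W=6Lw(\Pi_{E_0}Y)/\varepsilon$. With probability at least $2/3$, the algorithm returns an $\varepsilon$-optimal point of (1). It uses at most
$$C(1+k+W)^2\ln^4\big(2+k+W+L\operatorname{diam}\mathcal X/\varepsilon\big)$$
evaluations. It evaluates $f$, and uses convexity and Lipschitz continuity, only on $\mathcal X+\frac{\varepsilon}{3L}\mathbb B$.

*Proof.* There are at most $T$ rows. Each is measured along at most $k+M$ basis vectors, $M$ points $z$, $bM$ test vectors, and $\lceil100\lambda\rceil$ sketch directions. By Lemma 2, the number of evaluations is $\mathcal O(b^2M^2)$, which is the stated bound.

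By Lemmas 2 and 3, at a cost of $0.02$ in probability, we may assume exact measurements and $\hat G=G+\Xi/\sqrt\lambda$. Here the rows of $\Xi$ are standard Gaussian and independent of all other randomness.

Choose $x^\circ\in Y$ within distance one of a minimizer. An *exit* occurs when a cut has $\langle g,u-x^\circ\rangle<1$, or when the average in Step 4 differs from $\|G^\top q\|^2$ by more than a factor two. By (3), an exit of the first kind gives error at most $3$. By the chi-square tail bound, exits of the second kind have total probability at most $2Me^{-b/11}\le0.01$.

Before an exit, (4) gives $\ell(x^\circ)\in[-2R,0]^t$. Hence both brackets in
$$\mathcal P=\big[\Phi_E(\theta)-\langle\theta,x^\circ\rangle\big]+\Big[D-\langle y,\ell(x^\circ)\rangle+\frac t{100}+\frac p2\ln T\Big]$$
are nonnegative, the second by Lemma 4. A new row raises $\mathcal P$ by at most $1/100$, and a new column by at most $b/200$. Initially, $\mathcal P\le6b^2W+kb/100$.

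Consider an iteration without an exit. A deflation lowers $\mathcal P$ by at least $b/10$. A rejected iteration raises it by at most $b/50$. We now show that every other iteration lowers it by at least $b/10$ in expectation.

In Step 2, appending a row $\ell_{\rm new}$ multiplies $e^{J(\ell(z))}$ by
$$\mathbb E_\beta\exp\Big(-\psi\Big(\ell_{\rm new}\big(z+\textstyle\sum_v\beta_vv\big)\Big)\Big).$$
The argument of $\psi$ is log-concave with mean $\ell_{\rm new}(u)\ge1$. By Lemma 1.1, the factor is at most $1-e^{-1}(1-e^{-1/2})\le e^{-1/7}$. Let $D_0$ and $D_1$ be the values of $D$ before and after Step 2. After that step,
$$D_1\le D_0,\qquad J(\ell(z))\le D_0-b/7.\tag{6}$$

Write $d=\alpha d_0$, taking $\alpha=1$ if $d_0=0$. Since $d\perp\operatorname{range}A$, replacing $y$ by $y+d$ adds $\langle d,a\rangle$ to $J(a)$. Concavity gives $J(a)+\langle d_0,a-\ell(z)\rangle\le J(\ell(z))$. So the value $D_2$ after the weight update satisfies
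$$D_2-\langle d,\ell(z)\rangle\le(1-\alpha)D_1+\alpha J(\ell(z))\le D_0-b/7.\tag{7}$$
For $\alpha=1$, the last inequality is (6). For $\alpha<1$, Lemma 4.1 gives $\alpha(D_1-J(\ell(z)))\ge\alpha\|d_0\|^2/4\ge b/4$.

Next we bound the change of the first bracket. The algorithm reads its sketches only through the vectors $\hat G^\top q_i$, and $q$ is orthogonal to all earlier $q_i$. Also $G^\top d\perp E$. By Lemma 1.5, the update (5) is therefore
$$\theta^+=\theta-G^\top d-s\Pi_E\gamma,\qquad s^2=\|d\|^2/\lambda\le b/\lambda,$$
with $\gamma$ independent of the past. For any $\theta'$, merging the two Gaussian vectors and using subadditivity of the maximum gives
$$\mathbb E\,\Phi_E(\theta'-s\Pi_E\gamma)\le\Phi_E(\theta')+\big(\sqrt{\sigma^2+s^2}-\sigma\big)W\le\Phi_E(\theta')+1.$$
The test ensures $\|G^\top d\|\le\sqrt b\sqrt{8b}\le3b$. By Lemma 5, the expected change of the first bracket is at most
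$$-\langle d,\ell(z)-\ell(x^\circ)\rangle+2.\tag{8}$$
By (7), the second bracket changes by at most $\langle d,\ell(z)-\ell(x^\circ)\rangle-\frac b7+\frac b{100}+\frac b{200}$. Adding (8) gives at most $-b/10$, as claimed.

Let $I\le M$ be the number of iterations completed before an exit, and let $I'$ of them be rejected. Each rejected iteration has $\|G^\top q_i\|^2\ge2b$. Bessel's inequality gives $2bI'\le\|G\|_F^2\le k+bI$. The drift bounds therefore sum to at most
$$-\tfrac b{10}(I-I')+\tfrac b{50}I'\le-\tfrac b{25}I+0.06k.$$
Whether an iteration exits, and its type, are decided before it reads the sketches. We may thus sum the conditional bounds, setting $\mathcal P=0$ after an exit. Since $\mathcal P\ge0$, we obtain $\mathbb EI\le150bW+k$. Hence $\mathbb P(I=M)\le0.1$, and the total failure probability is at most $0.13$. □

### C. Optimality on Every Feasible Set

The next lemma supplies both the subspace for Theorem 1 and the hard instance. It builds on the Gaussian-position method of [15], [16]. The additional point is item 2, which uses the fact that $Y$ is a net of a convex set.

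*Lemma 6:* Let $Y$ be an $r$-net of $\mathcal X$ with $\ln|Y|\le h$, where $h\ge1$, and let $\varsigma>0$. There are a subspace $E$ and numbers $\varsigma\ge\mu_1\ge\dots\ge\mu_m\ge0$ such that:

1) $\mu_j=\varsigma$ for $j\le\dim E$, and $w(\Pi_EY)\le\sum_j\mu_j$;
2) $j\mu_j\le C\Lambda^2r\sqrt h$ whenever $j\ge Ch$;
3) if $\mu_j>0$, some contraction $\Theta:\mathbb R^m\to\mathbb R^j$ satisfies $H_{\Theta\mathcal X}(c\mu_j\sqrt j/\Lambda)\ge j$.

*Lemma 7:* Let $L=\varepsilon=1$ and $Q=Q(\mathcal X,1,1)$.

1) We have $Q+1\ge c(1+H_{\mathcal X}(10))/\Lambda$.
2) Suppose a contraction $\Theta:\mathbb R^m\to\mathbb R^j$ satisfies $H_{\Theta\mathcal X}(v)\ge j$, where $C\Lambda\le v^2\le j\le m$. Then $Q+1\ge cjv^2/\Lambda^3$.

*Theorem 2:* For every nonempty compact convex $\mathcal X\subset\mathbb R^m$ and all $L,\varepsilon>0$,
$$\frac c{\Lambda^9}\,\Psi\Big(\mathcal X,\frac{10\varepsilon}L\Big)-1\ \le\ Q(\mathcal X,L,\varepsilon)\ \le\ C\Lambda^{10}\Big[1+\Psi\Big(\mathcal X,\frac\varepsilon{6L}\Big)\Big].$$

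*Proof.* Write $H=H_{\mathcal X}$.

For the upper bound, use the units of Section III and put $\kappa=1+\sqrt{\Psi(\mathcal X,1)}$. Definition (2) implies
$$H(\sqrt\kappa)\le\kappa,\qquad r\sqrt{H(r)}\le\kappa\quad(1\le r\le\sqrt\kappa).\tag{9}$$
For the second inequality, either $H(r)\le r^2\le\kappa$ or $r^2H(r)\le\kappa^2$. A volume bound gives $H(1)\le Cm\Lambda$, so $\ln\kappa\le C\Lambda$.

Take radii $1=r_0\le\dots\le r_n=\sqrt\kappa$ with $r_{i+1}\le2r_i$ and $n\le C\Lambda$, and minimal $r_i$-nets $Y_i$. Apply Lemma 6 to $Y_n$ with $h=\kappa$ and $\varsigma=\Lambda^2$. Items 1 and 2 give $\dim E\le C\kappa$ and
$$w(\Pi_EY_n)\le C\kappa\Lambda^2+\sum_{j\le m}C\kappa\Lambda^2/j\le C\kappa\Lambda^3.$$
Link each point of $Y_i$ to a nearest point of $Y_{i+1}$. The links at level $i$ are at most $|Y_i|$ vectors of norm at most $2r_i$, so their width is at most $3\kappa$ by (9). Summing over levels gives $w(\Pi_EY_0)\le C\kappa\Lambda^3$. Theorem 1 yields $Q\le C\kappa^2\Lambda^{10}$.

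For the lower bound, rescale so that $L=\varepsilon=1$. Put $\Psi=\Psi(\mathcal X,10)$ and $h=1+H(10)$, and let $C_1$ be a large absolute constant. If $\Psi\le C_1\Lambda^8h$, Lemma 7.1 proves the claim. So assume $\Psi>C_1\Lambda^8h$.

Apply Lemma 6 to a minimal $10$-net $Y$ with $\varsigma=1$, and put $\mu=\sum_j\mu_j\ge\dim E$. Cover the projection of $Y$ on $E$ by a volume bound, and its projection on $E^\perp$ by Sudakov's inequality, both at radius $r/10$. This gives
$$H(r)\le C\Lambda\mu+C\mu^2/r^2\qquad(r\ge100).$$
If the first term is larger, use the factor $H(r)$ in the minimum in (2). Otherwise use $r^2/100$. Radii below $100$ contribute at most $100h$. Thus $\Psi\le100h+C\Lambda^2\mu^2$, and so $\mu\ge c\sqrt\Psi/\Lambda$.

Since $\sum_{j\le m}1/j\le C\Lambda$, some $j$ has $j\mu_j\ge c\sqrt\Psi/\Lambda^2$. For large $C_1$, Lemma 6.2 forces $j\le Ch$. Let $v=c\mu_j\sqrt j/\Lambda$ be the radius in Lemma 6.3, with $c\le1$. Then
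$$jv^2\ge c\Psi/\Lambda^6,\qquad cC_1\Lambda^2\le v^2\le j.$$
Lemma 7.2 now gives $Q+1\ge c\Psi/\Lambda^9$. □

### D. Networks and Weakly Convex Objectives

*Assumption 2:* We have $f=\frac1N\sum_if_i$, and only agent $i$ can evaluate $f_i$. The agents share a random seed and exchange real numbers over undirected graphs. The union of the graphs over any $U$ consecutive rounds is connected.

*Corollary 1:* Under Assumptions 1 and 2, the least total number of local evaluations that solves (1) to accuracy $\varepsilon$ with probability $2/3$ lies between $Q(\mathcal X,L,\varepsilon)$ and $NQ(\mathcal X,L,\varepsilon)$.

*Proof.* All agents run the same algorithm and obtain each value of $f$ by flooding their local values for $(N-1)U$ rounds. For the lower bound, take all $f_i$ equal. □

As in [1], let $\vartheta_t(x)=\min_{x'\in\mathcal X}\{f(x')+\|x'-x\|^2/(2t)\}$ be the Moreau envelope.

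*Corollary 2:* Let $f$ be $L$-Lipschitz on $\mathbb R^m$, with $f+\frac\tau2\|\cdot\|^2$ convex and $\tau>0$. Let $x_0\in\mathcal X$ satisfy $f(x_0)-\min_{\mathcal X}f\le\Delta$, and let $0<\varepsilon\le L$. With probability at least $2/3$, a point with $\|\nabla\vartheta_{1/(2\tau)}\|\le\varepsilon$ can be found from
$$\tilde{\mathcal O}\Big(\Big[1+\frac{\tau\Delta}{\varepsilon^2}\Big]\Big[1+\sup_{x\in\mathcal X}\Psi\Big(\mathcal X\cap\big(x+\tfrac\varepsilon{2\tau}\mathbb B\big),\frac{\varepsilon^2}{288\tau L}\Big)\Big]\Big)$$
exact values. Under Assumption 2, the same count holds for each agent.

*Proof.* We use proximal iterations as in [22]. Put $r=\varepsilon/(2\tau)$. At the current point $x$, the function $F=f+\tau\|\cdot-x\|^2$ is $\tau$-strongly convex, and it is $3L$-Lipschitz on $x+2r\mathbb B$. Minimize it over $\mathcal X\cap(x+r\mathbb B)$ to accuracy $\tau r^2/4$, using Theorem 1 with the subspace from Theorem 2. Repeat logarithmically many times and keep the best point. Move there if $F$ drops by at least $\tau r^2/4$, and otherwise stop.

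Each move lowers $f$ by at least $\tau r^2/4$, so there are at most $16\tau\Delta/\varepsilon^2$ moves. Let $\hat x$ minimize $F$ over $\mathcal X$. If $\|x-\hat x\|>r$, moving a distance $r$ toward $\hat x$ lowers $F$ by at least $\tau r^2/2$, and the method does not stop. At termination, therefore, $\|\nabla\vartheta_{1/(2\tau)}(x)\|=2\tau\|x-\hat x\|\le\varepsilon$. □

*Remark 3:* Unlike [1], Corollary 2 needs no smoothness, and the ambient dimension enters only through logarithms and local entropy. It does require far more computation, and more communication per evaluation. We do not claim that it is optimal for weakly convex problems.

## V. Examples

Let $L=1$, and let $\varepsilon$ be below a small constant. Substituting entropy estimates in Theorem 2 gives Table II.

TABLE II
COMPLEXITY ON PARTICULAR SETS, UP TO POWERS OF $\Lambda$

| Feasible set | Entropy for $\varepsilon/6\le r\le c$ | Evaluations |
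|---|---|---|
| Euclidean unit ball | $m$ | $m\min\{m,\varepsilon^{-2}\}$ |
| $\ell_1$ unit ball | $\min\{m,r^{-2}\}$ | $\min\{m^2,\varepsilon^{-2}\}$ |
| $0\le x_1\le\dots\le x_m\le m^{-1/2}$ | $\min\{m,r^{-1}\}$ | $\min\{m^2,\varepsilon^{-4/3}\}$ |
| Any set of bounded diameter with this entropy | $r^{-p}$, fixed $p>0$ | $\varepsilon^{-\max\{p,\,4p/(p+2)\}}$ |

In the third row, the bound $H(r)\le C/r$ is the classical estimate for monotone functions [21, Thm. 2.7.5]. Conversely, for $j\le m$, staircases with $j$ nearly equal steps form a $j$-dimensional box with sides of order $j^{-3/2}$. Hence $H(c/j)\ge j$.

At $m=\lceil1/\varepsilon\rceil$, the bounds $m^2$ and $m/\varepsilon^2$ give $\varepsilon^{-2}$ and $\varepsilon^{-3}$ for this monotone set. Its true complexity is $\tilde\Theta(\varepsilon^{-4/3})$.

## VI. Conclusions

Metric entropy determines the randomized exact-value complexity of Euclidean-Lipschitz convex optimization on every compact convex set, up to logarithms and a constant rescaling of the accuracy. The optimal method sketches each cut once and reuses the sketches along orthogonal dual directions. An efficient implementation, the sharp dependence on the number of agents, and a matching weakly convex lower bound on general sets remain open.

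## Appendix

### A. Proof of Lemma 2

If $\operatorname{dist}(u,\mathcal X)\ge1$, let $g$ be the unit vector along $u-\mathrm{Proj}_{\mathcal X}u$. This vector is known, and (3) is vacuous.

Otherwise, following [6], draw $x'$ uniformly from the cube with center $u$ and half-side $a=1/(2\sqrt m)$. Put $g=\nabla f(x')+\eta\gamma$. Choose $\eta$ so that $\eta\|\gamma\|\le1/(4R+2)$ except with probability $1/(300T)$. In the exceptional case, the rule uses $g=\nabla f(x')$. Then $\|g\|\le1$, and $f(x)\ge f(u)-\langle g,u-x\rangle-1$ on $\mathcal X$. Since $f(\mathrm{Proj}_{\mathcal X}u)\le f(u)+\frac12$, (3) follows.

For $0<h\le\frac12$, let
$$\omega_i=\frac{f(x'+he_i)+f(x'-he_i)-2f(x')}h\ge0.$$
Integrating along coordinate $i$ gives $\mathbb E\omega_i\le h/(2a)$. The convex remainder $f(x'+\cdot)-f(x')-\langle\nabla f(x'),\cdot\rangle$ is nonnegative, and is at most $h\omega_i$ at $\pm he_i$. The convex hull of these points contains $(h/\sqrt m)\mathbb B$. So forward differences with step $h/\sqrt m$ have error at most $\sqrt m\sum_i\omega_i$ in all unit directions at once. For small $h$, chosen independently of $f$, this error is at most $\eta/(300n)$ except with probability $1/(300T)$.

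To simulate a measurement, orthogonalize its direction against those already used for that cut. If a new unit direction results, take the forward difference along it and add independent $\mathcal N(0,\eta^2)$ noise. Answer by linearity. By Lemma 1.5, outside the exceptional events each new answer can be coupled to the exact one with failure probability at most $1/(300n)$. A union bound finishes the proof. □

### B. Proof of Lemma 3

Draw a standard Gaussian matrix $P\in\mathbb R^{m\times n}$ and measure $a=P^\top g$. Let $(u,u')$ be a uniformly random orthonormal pair in $\mathbb R^n$, and define
$$\rho_a(u)=e^{\sqrt\lambda\langle a,u\rangle}\,\mathbb E\big[\cos(\sqrt\lambda\langle a,u'\rangle)\mid u\big].$$
The law of $u+\mathrm iu'$ is invariant under multiplication by unit complex numbers. All positive integer moments of $\langle a,u+\mathrm iu'\rangle$ therefore vanish, and $\mathbb E_u\rho_a(u)=1$.

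The conditional cosine average is a positive multiple of $s^{-\nu}J_\nu(s)$. Here $J_\nu$ is the Bessel function, $\nu=(n-3)/2$, and $s\le\sqrt\lambda\|a\|$. The first positive zero of $J_\nu$ exceeds $\nu$ [20, Sec. 15.3]. Hence $\rho_a$ is a probability density on the sphere outside the event $\mathcal B=\{\sqrt\lambda\|a\|>\nu\}$. Sample $u$ from this density, or uniformly on $\mathcal B$, and return $\hat g=Pu/\sqrt\lambda$.

For a uniform pair, $Pu$ and $Pu'$ are independent standard Gaussian vectors. Thus, for measurable $0\le\chi\le1$,
$$\mathbb E[\chi(Pu)\rho_a(u)]=\mathbb E\big[\chi(\gamma)e^{\sqrt\lambda\langle g,\gamma\rangle}\big]e^{-\lambda\|g\|^2/2}=\mathbb E\chi(\gamma+\sqrt\lambda g).$$
Since $\nu^2/\lambda\ge23n$, the chi-square tail bound gives $\mathbb P(\mathcal B)\le e^{-5n}$. By Cauchy–Schwarz, the change made on $\mathcal B$ contributes at most $\mathbb P(\mathcal B)+\mathbb P(\mathcal B)^{1/2}e^\lambda\le e^{-n}$. □

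### C. Proof of Lemma 4

Concavity follows from Lemma 1.1. Translating $\beta$ shows that $J$ is constant along $\operatorname{range}A$. Since $\psi'$ is $2$-Lipschitz,
$$\varphi(a+x)\ge\varphi(a)+\langle\nabla\varphi(a),x\rangle-\|x\|^2.\tag{10}$$
Jensen's inequality transfers (10) to $J$. Taking $x=\nabla J(a)/2$ proves item 1.

A new row multiplies the integrand by $e^{-\psi}\le1$. A new column may be replaced by its component $x$ orthogonal to $\operatorname{range}A$, with $\|x\|\ge1$. Since $\varphi$ is $\delta$-strongly concave, Lemma 1.1 shows that $s\mapsto J(a+sx)$ is $\delta$-strongly concave. Therefore $\int e^{J(a+sx)}ds\le e^D\sqrt{2\pi/\delta}$, which proves item 2.

Finally, (10) and the symmetry $\beta\mapsto-\beta$ give
$$J(a)\ge\varphi(a)+\ln\int e^{-\|A\beta\|^2}d\beta\ge\varphi(a)-\tfrac12\ln\det(A^\top A).$$
Each column of $A$ has squared norm at most $T$, so Hadamard's inequality gives $\det(A^\top A)\le T^p$. On $[-2R,0]$ we have $\psi\le1/100$. This proves item 3. □

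### D. Proof of Lemma 5

Write $x=\sigma\alpha v$ with $\|v\|=1$ and $0\le\alpha\le1/(2b)$. Let $\chi$ be the convex function $s\mapsto\Phi_{E\oplus v}(\theta+sv)$ minus a supporting line at zero. Then $0\le\chi(s)\le2R|s|$. With $\gamma$ now scalar,
$$\mathbb E\chi(\sigma\gamma)=\Phi_E(\theta)-\Phi_{E\oplus v}(\theta)\le b.$$
A Gaussian change of mean gives
$$\Phi_E(\theta+x)-\Phi_E(\theta)-\langle z,x\rangle=\mathbb E\big[\chi(\sigma\gamma)(e^{\alpha\gamma-\alpha^2/2}-1-\alpha\gamma)\big]\le\tfrac{\alpha^2}2\,\mathbb E\big[\chi(\sigma\gamma)\gamma^2e^{\alpha|\gamma|}\big].$$
The region $\gamma^2\le b$ contributes at most $\alpha^2b^2\le1/4$. The rest contributes at most $CR\sigma\alpha^2e^{-b/4}$, which is at most $3/4$ for large $C_0$. □

### E. Proof of Lemma 6

Let $S_0=\operatorname{conv}Y-\operatorname{conv}Y$. Choose an invertible contraction $B$ minimizing $w(BS_0)-\varsigma\ln|\det B|$. A minimizer exists by compactness, and polar decomposition lets us take it positive definite. Let $E$ be the span of its eigenvectors with eigenvalue below one.

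Put $S=BS_0$, let $x(\gamma)$ maximize $\langle\gamma,\cdot\rangle$ on $S$, and set $V=\mathbb E[x(\gamma)\gamma^\top]$. This is the Hessian at zero of the Gaussian smoothing of the support function of $S$. So $V$ is positive semidefinite, with trace $w(S)$. Let $\mu_j$ be its eigenvalues.

For a unit vector $v$, the derivative of the objective along $(I+svv^\top)B$ at $s=0$ is $v^\top Vv-\varsigma$. Small negative $s$ is always feasible, and small positive $s$ is feasible for $v\in E$. Hence $V\preceq\varsigma I$, with equality on $E$. Since $\Pi_EB=\Pi_E$, we also have $w(\Pi_EY)\le w(\Pi_ES)\le w(S)$. This proves item 1.

Fix $j$ with $\mu_j>0$. Let $F$ be the span of the top $j$ eigenvectors of $V$, and let $\gamma_F$ be the projection of $\gamma$ on $F$. In law, $V\gamma$ is $\mu_j\gamma_F$ plus an independent centered Gaussian vector. Jensen's inequality, Lemma 1.4, and Markov's inequality give
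$$\mathbb P(\mu'\gamma_F\in S)\ge\tfrac34,\qquad\mu'=\mu_j/(C\Lambda).\tag{11}$$

Let $\Theta$ be $B$ followed by projection on $F$. Then $S\cap F\subset\Theta\mathcal X-\Theta\mathcal X$, and the latter set is covered by $e^{2H_{\Theta\mathcal X}(\rho)}$ balls of radius $2\rho$. Each such ball has probability at most $(4e\rho^2/(j\mu'^2))^{j/2}$ under the law of $\mu'\gamma_F$. Taking $\rho=c\mu'\sqrt j$ and using (11) proves item 3.

For item 2, we use a halving argument in the spirit of [17]. The set $Y'=BY$ is an $r$-net of the convex set $B\mathcal X$. Let $K$ be the convex hull of all vectors $sx+(1-s)x'-x''$ of norm at most $r$, where $x,x',x''\in Y'$ and $s\in[0,1]$. These vectors form at most $|Y|^3$ segments, so $w(K)\le Cr\sqrt h$.

By induction, a convex combination of $2^i$ points of $Y'$ lies in $Y'+iK$. Indeed, split it into two halves, apply the hypothesis to each, and round the resulting combination of two net points to the net. Carathéodory's theorem now gives
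$$S\subset(Y'-Y')+Z,\qquad Z=\lceil\log_2(m+1)\rceil(K-K).$$
Here $0\in Z\subset C\Lambda r\mathbb B$ and $w(Z)\le C\Lambda r\sqrt h$.

With probability at least $1/2$, the event in (11) holds and $\|\gamma_F\|\le2\sqrt j$. On this event, $\mu'\gamma_F$ is the sum of a point of $Z$ and a point of $Y'-Y'$ of norm at most $2\mu'\sqrt j+C\Lambda r$. Take the inner product with $\gamma$, and bound each term by its nonnegative supremum. The integral of $\|\gamma_F\|^2$ over any event of probability $1/2$ is at least $cj$. Hence
$$c\mu'j\le C\sqrt h\,(\mu'\sqrt j+\Lambda r).$$
For $j\ge Ch$, the first term on the right can be absorbed, which proves item 2. □

### F. Proof of Lemma 7

We first prove a variant of the capacity bound for adaptive measurements [19]. Let $\zeta=\xi+s\gamma\in\mathbb R^p$, with $\gamma$ independent of $\xi$. In each of $n\le p$ steps, a procedure receives one of $t$ symbols, which may depend arbitrarily on $\zeta$. It then reads a linear functional of $\zeta$ of its choice. We claim that its transcript $\mathcal T$ has mutual information
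$$I(\xi;\mathcal T)\le n\ln t+\tfrac n2\ln\big(\mathbb E\|\zeta\|^2/s^2\big)+\tfrac12.\tag{12}$$

Fix the random seed and orthonormalize the functionals, replacing redundant ones by new directions. For each fixed symbol string, the readings have conditional density at most $(2\pi s^2)^{-n/2}$ given $\xi$. The joint conditional density of the actual symbols and readings obeys the same bound. The vector of readings has norm at most $\|\zeta\|$. Comparing with uniform symbols and independent $\mathcal N(0,\mathbb E\|\zeta\|^2)$ readings gives (12).

*Item 1.* Translate so that $0\in\mathcal X$, and put $R=\operatorname{diam}\mathcal X$. Let $x^*$ be uniform on a maximal $10$-separated subset of $\mathcal X$, which has at least $e^{H_{\mathcal X}(10)}$ points. Set
$$(a,a_0)=(x^*,\|x^*\|^2+1)+s\gamma,\qquad s=\frac1{40(1+R)\sqrt{m+1}},$$
$$f(x)=\max\{0,\|x\|^2-2\langle a,x\rangle+a_0\}^{1/2}.$$
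With probability at least $0.99$, we have $\|a-x^*\|\le1/4$ and $0\le a_0-\|a\|^2\le2$. Then $f$ is convex and $1$-Lipschitz, and every $1$-optimal point is within distance $3$ of $x^*$.

Each evaluation is determined by one linear functional of $(a,a_0)$. If $Q\le m+1$, Fano's inequality and (12) give $1+H_{\mathcal X}(10)\le C(Q+1)\Lambda$. If $Q>m+1$, this follows from $H_{\mathcal X}(10)\le Cm\Lambda$.

*Item 2.* Cover $\Theta\mathcal X$ successively at the radii $2^iv$, of which at most $C\Lambda$ are needed. At some step, one ball requires at least $e^{cj/\Lambda}$ balls of half its radius. So there are $x_0\in\Theta\mathcal X$ and $\rho\ge v$ such that
$$Z=\rho^{-1}(\Theta\mathcal X-x_0)\cap\mathbb B$$
has $H_Z(1/2)\ge cj/\Lambda$. By Sudakov's inequality, $\omega=w(Z)$ satisfies $cj/\Lambda\le\omega^2\le j$.

We use a maximum of random linear forms and track its posterior mean, as in [8]. Put $t=\lfloor c_2v^2/\Lambda\rfloor\ge1$ and $\alpha=\omega/(4\sqrt t)$. For independent standard Gaussian $\gamma_1,\dots,\gamma_t\in\mathbb R^j$, define
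$$f(x)=\frac{\max_{i\le t}\langle\gamma_i,\Theta x-x_0\rangle+\alpha\|\Theta x-x_0\|}{C_2\sqrt j}.$$
For large $C_2$, this function is $1$-Lipschitz with probability at least $0.99$. For small $c_2$, Lemma 1.3 gives, with probability at least $0.99$, a point of $Z$ whose inner product with every $\gamma_i$ is $-2\alpha$. In that case $\min_{\mathcal X}f\le-\rho\alpha/(C_2\sqrt j)<-1$.

A correct algorithm therefore outputs $x$ with $f(x)<0$ with probability at least $0.6$. Let it evaluate its output. Let $u$ be the unit vector along $\Theta x-x_0$ if $f(x)<0$, and zero otherwise. When $u\ne0$, we have $\langle\gamma_i,u\rangle\le-\alpha$ for all $i$. Let $\mathcal T$ consist of the seed, the observed values, and the least maximizing index at each evaluation. Writing $m_i=\mathbb E[\gamma_i\mid\mathcal T]$, we get
$$0.6\,t\alpha\le\mathbb E\Big\|\sum_im_i\Big\|.\tag{13}$$

The vectors $\gamma_i$ are conditionally independent given $\mathcal T$. Indeed, observing that index $i$ attains the maximum $a$ conditions one linear form of $\gamma_i$ to equal $a$. It restricts each other vector to a halfspace depending only on $a$ and the past. By induction, the conditional law stays a product. Hence $\mathbb E\langle m_i,m_{i'}\rangle=\mathbb E\langle\gamma_i,\gamma_{i'}\rangle=0$ for $i\ne i'$.

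Write $\gamma_i=\xi_i+\xi_i'$ with independent $\mathcal N(0,I/2)$ summands, so that $m_i=2\mathbb E[\xi_i\mid\mathcal T]$. A law with mean $a$ has relative entropy at least $\|a\|^2$ from $\mathcal N(0,I/2)$. Using also the independence of the $\xi_i$,
$$\mathbb E\Big\|\sum_im_i\Big\|^2=\sum_i\mathbb E\|m_i\|^2\le4\sum_iI(\xi_i;\mathcal T)\le4I(\xi_1,\dots,\xi_t;\mathcal T).$$
If $Q+1\le tj$, then (12) bounds the right side by $C(Q+1)\Lambda$. With (13), this gives $Q+1\ge ct\omega^2/\Lambda\ge cjv^2/\Lambda^3$. If $Q+1>tj$, the same bound is immediate. □
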